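# Citywide Crackdowns Preserve Criminal Property Rights Only Down to a Sharp Floor: A Theory of Secret Timing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Campana, Giovannetti, Pin and Rozzi (2025), organized criminal groups (OCGs) respect each other's areas only if they are active often enough, so steady police pressure can start a turf war. We ask whether the police can escape this dilemma by varying the pressure over time. We study $N$ Bayesian OCGs that initially own $N$ areas and maximize the payoff of each outing. The police choose a random citywide path for the activity rate, which neither reacts to the OCGs nor shuts the city forever. Let $\overline\eta$ be the revenue gap between the best and the worst area, divided by the cost of a collision. If the path is announced, the lowest occupation level compatible with zero violence is $\overline\eta/(1+\overline\eta)$. If it is secret, the infimum is zero for $\overline\eta\le1$ and exactly
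$$\frac{2}{(1+\overline\eta)\,\ln\frac{\overline\eta+1}{\overline\eta-1}}$$
for $\overline\eta>1$. Crackdowns separated by brief lulls of intense activity approach this floor. The lower bound applies to any two owned areas, with their own revenue gap, even if the rest of the city is contested. It disappears if OCGs forget their past movements.

**Keywords:** Criminal property rights | Crackdowns | Territorial violence | Position uncertainty | Dynamic information design

## 1 Introduction

Where no court protects possession, a claim to a resource is respected only if rivals expect to meet the claimant there. This puts law enforcement in a difficult position. Keeping criminal groups off the streets reduces illegal trade, but it also empties their territories and invites trespass.

Campana, Giovannetti, Pin and Rozzi (2025), henceforth CGPR, formalize this tension to explain evidence from Merseyside. Their OCGs leave their turf at a constant rate $\eta$, search the city for a free area, and pay a cost for each collision. Above a threshold $\overline\eta$, every OCG keeps to one area. If the police push $\eta$ below it, violence appears in the richest area.

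Actual enforcement, however, comes in waves, and its timing can be hidden. In this paper, we ask how much criminal activity the police can remove, without disturbing property rights, when they control the whole time path of $\eta$.

There is a reason to expect large gains. An OCG decides whether to trespass only when it goes out. Under fluctuating pressure, going out is evidence that pressure is low, and hence that rivals are out too. The city may therefore be empty most of the time and still look crowded to whoever enters it. Indeed, if OCGs forget their own past, the police can make occupation arbitrarily small with no violence.

Our main result is that one piece of memory, which CGPR's OCGs already have, changes this conclusion. An OCG knows when it last left its area, and a long wait suggests that rivals have been waiting too. We compute exactly how far this inference limits citywide policies that do not react to the OCGs or shut the city forever. If the revenue gap is at most the cost of one collision, secret crackdowns can remove almost all activity peacefully. Otherwise there is a positive floor, which rapidly approaches the level reached by constant pressure. Moreover, all nearly optimal policies then generate nearly the same distribution of occupation over time.

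Our work relates to the literature on intermittent enforcement. Sherman (1990) advocates short, rotating crackdowns. Lazear (2006) and Eeckhout, Persico and Todd (2010) study when monitoring should be concentrated or disclosed, and Hernández and Neeman (2022) treat enforcement as Bayesian persuasion (Kamenica and Gentzkow, 2011). In these works, offenders are deterred by their beliefs about the police. Here they are deterred by their beliefs about each other.

Our construction borrows two known ideas. Uncertainty about the order of moves can sustain cooperation (Nishihara, 1997; Gallice and Monzón, 2019), and random delays can hide that order from players who have clocks (Jakobsen, Sørensen and Conitzer, 2016). Inference from one's own waiting time is also central to Che and Tercieux (2023), and the search environment is related to Hanaki, Kirman and Marsili (2011). Our main contribution is the matching lower bound. As is usual in information design, it is a weighted sum of incentive constraints, and the difficulty lies in finding the weights. To our knowledge, time-varying enforcement has not been studied in this model.

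Section 2 gives an informal example. Section 3 presents the model and the results, and Section 4 discusses policy. All proofs are in the supplementary material.

## 2 Motivation

Consider two OCGs that own areas with revenues $u_1>u_2$, and let $c$ be the collision cost. By trying area 1 first, the poorer OCG gains $u_1-u_2$ if that area is free and loses $c$ otherwise. It stays away if it expects the owner to be present with probability at least $\theta=(u_1-u_2)/(u_1-u_2+c)$.

Suppose that both OCGs are in the city when the police block all new outings for a time $s$. OCGs return to their turf at rate one, so the richer OCG is still present at the end with probability $e^{-s}$. The police then relax, and every OCG in its turf quickly goes out.

If the date of the relaxation is known, an OCG going out just after it knows that it is the first. Deterrence then requires $e^{-s}\ge\theta$. If the date is slightly uncertain, the OCG thinks that a waiting rival has preceded it with probability one half. Deterrence now requires only
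$$e^{-s}+\tfrac12(1-e^{-s})\ge\theta,\qquad\text{that is,}\qquad e^{-s}\ge2\theta-1 .$$

We make two observations. First, secrecy permits longer crackdowns. Second, it permits crackdowns of any length when $u_1-u_2\le c$. The example leaves open whether subtler policies do better, for instance by relaxing gradually or by hiding rare long crackdowns among many short ones. We show that they do not.

## 3 A General Theory of Peaceful Crackdowns

### 3.1 The model with $N$ OCGs and $N$ areas

There are $N\ge2$ OCGs and $N$ areas with revenues $u_1>\dots>u_N$. At time $0$, OCG $i$ occupies area $i$. An OCG in the city returns to its turf at rate $1$, and an OCG in its turf departs at rate $\eta(t)$. On departing, it instantly explores areas in an order of its choice. It pays $c>0$ for each occupied area it visits (a *collision*), then occupies the first free area and collects its revenue.

**Policies.** A *policy* is a probability distribution over measurable, locally bounded paths $\eta:[0,\infty)\to[0,\infty)$ with $\int_0^\infty\eta=\infty$. The last condition excludes a permanent shutdown. The path is drawn at time $0$, and given the path the OCGs depart and return independently. The policy is common knowledge. It is *announced* if OCGs also observe the path, and *secret* if they do not.

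**Equilibrium.** Each OCG knows the date and remembers its own history. In *equilibrium*, almost surely at each departure, its order of exploration maximizes the expected payoff of that outing. This is the objective used by CGPR. They describe beliefs by a formula based on stationary probabilities. Our environment is not stationary, so we use Bayes' rule.

Following their definition of property rights, area $m$ is *owned* if almost surely no OCG other than $m$ visits it. An equilibrium is *peaceful* if almost surely there is no collision. This holds exactly when all areas are owned (Lemma A.1).

**Occupation Levels.** Given the path, each OCG is in the city with probability $x(t)$, where
$$x'=\eta(1-x)-x,\qquad x(0)=1. \tag{1}$$
Whatever the strategies, $x(t)$ is also the expected share of occupied areas given the path. We measure criminal activity by
$$O(T)=\frac1T\int_0^T\mathbb E\,x(t)\,dt,\qquad O=\limsup_{T\to\infty}O(T).$$
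For a revenue gap $d>0$, in units of $c$, define
$$\theta(d)=\frac d{1+d},\qquad r(d)=2\theta(d)-1,\qquad L(d)=\begin{cases}0&\text{if }d\le1,\\[2pt] \dfrac{1-r(d)}{\ln(1/r(d))}&\text{if }d>1.\end{cases}$$
Let $d_{jk}=(u_j-u_k)/c$ and $\overline\eta=d_{1N}$. Unless stated otherwise, $\theta$, $r$ and $L$ are evaluated at $\overline\eta$. When $r>0$, we write $\tau=\ln(1/r)$.

**Announced Crackdowns.** We begin with a benchmark.

**Proposition 1.** *Consider announced policies.*

- *If areas $j<k$ are owned in some equilibrium, then almost surely $x(t)\ge\theta(d_{jk})$ for all $t$.*
- *The constant policy $\eta=\overline\eta$ has a peaceful equilibrium, with $O=\theta$.*

We thus recover the threshold of CGPR. No public schedule improves on it, because an OCG that goes out when the city is known to be too empty will trespass.

**Secret Crackdowns.** Our main result is the following.

**Proposition 2.**

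- *Under any policy, if areas $j<k$ are owned in some equilibrium, then $O(T)\ge L(d_{jk})$ for every $T>0$.*
- *For every $\varepsilon>0$, some secret policy with bounded $\eta$ has a peaceful equilibrium and $O<L(\overline\eta)+\varepsilon$.*

*Hence the infimum of $O$ over secret policies with a peaceful equilibrium is $L(\overline\eta)$.*

The policy in the second part alternates crackdowns, in which $\eta=0$, with brief lulls, in which $\eta$ is very large. For $\overline\eta>1$, a typical crackdown lasts slightly less than $\tau$. Occupation jumps almost to $1$, decays almost to $r$, and jumps again. Its average is close to $L$, the logarithmic mean of $1$ and $r$, whereas the announced floor $\theta$ is their arithmetic mean. The police may announce each crackdown as it begins. Only its end has to be hidden.

The first part assumes nothing about the other $N-2$ areas. It therefore covers cities like Merseyside in CGPR's account, where the richest areas are contested and several others are controlled. The proof uses only that the owner of area $k$ knows the date and the time of its last return.

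**The Shape of Optimal Policies.** Large swings in occupation are necessary for approaching the floor.

**Proposition 3.** *Let $\overline\eta>1$. For every integer $n\ge1$ there is a constant $C_n$, depending only on $n$ and $\overline\eta$, such that every policy with a peaceful equilibrium satisfies, for all $T>0$,*
$$\left|\frac1T\int_0^T\mathbb E\,x(t)^n\,dt-\frac{1-r^n}{n\tau}\right|\le C_n\,\big(O(T)-L\big).$$
*Hence, along any sequence of such policies and horizons with $O(T)\to L$, the law of $x$ at a uniformly random date in $[0,T]$ converges weakly to the law with density $1/(\tau x)$ on $[r,1]$.*

The limit is the law of $e^{-s}$ for $s$ uniform on $[0,\tau]$, which is the cycle described above.

**Comparative Statics.** The table evaluates the two floors.

| $\overline\eta$ | 1 | 1.1 | 1.5 | 2 | 5 | 29.4 |
|---|---|---|---|---|---|---|
| Announced floor $\theta$ | 0.500 | 0.524 | 0.600 | 0.667 | 0.833 | 0.9671 |
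| Secret floor $L$ | 0 | 0.313 | 0.497 | 0.607 | 0.822 | 0.9667 |

The floor rises very steeply after $\overline\eta=1$, since $L(1+\delta)\sim1/\ln(1/\delta)$ as $\delta\downarrow0$. For large gaps, $L/\theta=1-1/(3\overline\eta^{\,2})+o(\overline\eta^{\,-2})$, so secrecy is worth little. The last column corresponds to the ten-area city simulated by CGPR.

### 3.2 Bounded activity and forgetful OCGs

Even an unpoliced OCG may be unable to depart faster than some rate $K$. The two regimes survive this restriction, with a lower threshold.

**Proposition 4.** *Consider secret policies with $\eta\le K$.*

- *If $\overline\eta<K/(1+K)$, there are policies with a peaceful equilibrium and arbitrarily small $O$.*
- *If $\overline\eta>K/(1+K)$, every policy with a peaceful equilibrium has $\mathbb E\,x(t)\ge r+\theta/K>0$ for all $t>0$.*

Last, we isolate the role of memory. Call OCGs *forgetful* if, on departing, they know the date and their initial area but nothing about their past movements.

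**Proposition 5.** *Let OCGs be forgetful, and let $K>\overline\eta$. There are secret policies with $\eta\le K$, a peaceful equilibrium, and arbitrarily small $O$.*

With long lulls and much longer crackdowns, most outings take place well into a lull, when the city is crowded. A forgetful OCG cannot distinguish these from its first outing after a crackdown. An OCG that remembers its waiting time can.

## 4 Discussion

Whether timing resolves the dilemma of CGPR depends on how unequal the territories are. If revenue differences are small relative to the cost of a collision, secret crackdowns can nearly empty the city and leave every property right intact. If they are large, no policy in our class does much better than constant pressure. Reducing the revenue of the richest market thus complements secrecy, and the return is especially high as the gap approaches $c$.

Our results have limits. They concern the existence of equilibria with exact property rights. Below the floor, every equilibrium has collisions with positive probability, but we do not bound their frequency. The lower bound needs two owned areas, and it does not cover policies that target particular OCGs or react to their movements. Under a cap $K$, we locate the threshold for a positive floor, but we neither compute that floor nor settle the boundary case. Finally, as in CGPR, OCGs ignore the effect of a trespass on their later outings.

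## Supplementary Material: Proofs

Let $X_i(t)$ be the indicator that OCG $i$ is in the city. Write $y=1-x$ and $\Lambda(t)=\int_0^t\eta$. When a pair of owned areas $j<k$ is fixed, $\theta,r,\tau,L$ are evaluated at $d_{jk}$.

### A. Deterrence

**Lemma A.1.**

*(a) An equilibrium is peaceful if and only if all areas are owned.*

*(b) Let areas $j<k$ be owned. Let $\sigma$ be the date of the $n$-th departure of OCG $k$, and $b$ the date of its preceding return. Then $\mathbb E[H\,(x(\sigma)-\theta)]\ge0$ for every bounded measurable $H=H(b,\sigma)\ge0$. Under an announced policy, $H$ may also depend on the path.*

*(c) Suppose that all OCGs go directly to their initial areas, and that each departing OCG's conditional expectation of the current $x$ is at least $\theta(\overline\eta)$. Then this profile is a peaceful equilibrium. This also holds for forgetful OCGs.*

*Proof.* (a) If all areas are owned, there are no collisions. Otherwise, for some $i$ and $T$, with positive probability the first visit to someone else's area is made by $i$ before $T$. Until then, $i$ has visited only its own area and met no one. Let $E$ be the event that its strategy, run on such a history, prescribes a visit elsewhere before $T$. This event has positive probability and depends only on the path, on $X_i$, and on $i$'s randomization. Independently, with probability $e^{-(N-1)T}$, no other OCG returns to its turf before $T$. If both events occur, there is a collision.

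(b) The owner of an owned area never occupies another one. Indeed, suppose it does so with positive probability at some fixed date. Since $\Lambda(\infty)=\infty$, with positive conditional probability all OCGs in their turf then depart before anyone returns. All $N$ areas are then occupied, so another OCG is in the owned area, a contradiction.

Thus area $j$ is occupied exactly when $X_j=1$, and OCG $k$ earns at most $u_k$ per outing. Exploring $j$ and then $k$ would earn
$$u_k+(u_j-u_k+c)\,(\theta-X_j(\sigma)).$$
Since $H$ is known to OCG $k$, optimality gives $\mathbb E[H(X_j(\sigma)-\theta)]\ge0$. Given the path, $X_j$ is independent of $X_k$, so we may replace $X_j(\sigma)$ by $x(\sigma)$.

(c) Given the path and $X_i$, the other areas are occupied independently with probability $x$. Let $\mathbb E_i$ denote the departing OCG's conditional expectation. Its gain from exploring $m_1,\dots,m_n$ before its own area is
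$$\sum_{l=1}^n\mathbb E_i\Big[x^{l-1}\big((1-x)(u_{m_l}-u_i)-cx\big)\Big]\le(u_1-u_N+c)\sum_{l=1}^n\mathbb E_i\big[x^{l-1}(\theta-x)\big].$$
This is nonpositive, because $x^{l-1}(\theta-x)\le\theta^{l-1}(\theta-x)$. ∎

**Proof of Proposition 1.** Take a path with $x(T)<\theta$ for some $T$. Choose $T'$ with $\Lambda(T')-\Lambda(T)=(\theta-x(T))/2$. Since $x'\le\eta$, we have $x<\theta$ on $[T,T']$. Given the path, OCG $k$ is in its turf at $T$ and departs by $T'$ with positive probability. If such paths had positive probability, Lemma A.1(b) would fail for some $n$ with $H=\mathbf 1\{x(\sigma)<\theta\}$.

Under the constant policy, $x$ decreases to $\theta(\overline\eta)$, and Lemma A.1(c) applies. ∎

### B. The floor

Fix owned areas $j<k$. Given the path, an OCG is in its turf at $t$, having waited there for a time $a$, with density
$$g_t(a)=x(t-a)\,e^{-(\Lambda(t)-\Lambda(t-a))}\quad(0\le a\le t),$$
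and we set $g_t(a)=0$ for $a>t$. Since $x'\ge-x$,
$$\int_0^\infty g_t(a)\,da=1-x(t),\qquad 0\le g_t(a)\le x(t)\,e^a. \tag{2}$$
For a continuous weight $h\ge0$, let $Z(t)=\int_0^\infty h(a)g_t(a)\,da$.

**Lemma B.1.** *Suppose $\eta\le K$, where $K=\infty$ is allowed. For every $T>0$,*
$$\mathbb E\int_0^T\eta Z\,(x-\theta)\,dt\ge0,\qquad \mathbb E\big[Z(T)\,(x(T)-r-\theta/K)\big]\ge0 .$$

*Proof.* Given the path, pairs consisting of a return at $b$ and the next departure at $t>b$ have intensity $x(b)e^{-(\Lambda(t)-\Lambda(b))}\eta(t)$. The expected number of returns by $T$ is at most $T$, so the sums below converge absolutely.

For the first inequality, sum Lemma A.1(b) over $n$ with $H=h(\sigma-b)\mathbf 1\{\sigma\le T\}$.

For the second, sum it with $H=h(T-b)\mathbf 1\{b\le T<\sigma\}$. Writing $\rho(t)=e^{-(\Lambda(t)-\Lambda(T))}$, we obtain
$$\mathbb E\Big[Z(T)\int_T^\infty\eta\rho\,(x-\theta)\,dt\Big]\ge0 .$$
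We have $\int_T^\infty\eta\rho=1$ because $\Lambda(\infty)=\infty$. By (1),
$$\big(\rho(1+x)\big)'=-\rho x(2\eta+1)\le-(2+1/K)\,\eta\rho x .$$
The inner integral is therefore at most
$$\frac{1+x(T)}{2+1/K}-\theta=\frac{x(T)-r-\theta/K}{2+1/K}.\qquad∎$$

In the rest of this section, $d_{jk}>1$, so that $0<r<1$. Call a smooth function $z$ on $[0,\infty)$ *admissible* if $z(0)=0$ and $h=z+z'$ satisfies
$$h(0)\ge0,\qquad 0\le h''\le h'.$$

**Lemma B.2.** *Let $z$ be admissible, and let $\varphi$ be continuous on $[0,1]$ with*
$$(e^{-s}-r)\,z(s)=\int_0^s\varphi(e^{-v})\,dv\qquad(s\ge0). \tag{3}$$
*Then $\int_0^T\mathbb E\,\varphi(x(t))\,dt\ge0$ for every $T>0$.*

*Proof.* Use the weight $h=z+z'$, which is nonnegative. Differentiating $Z(t)=\int_0^th(t-b)x(b)e^{-(\Lambda(t)-\Lambda(b))}db$ gives, almost everywhere,
$$Z'=W-\eta Z,\qquad W=h(0)x+\int_0^\infty h'(a)g_t(a)\,da .$$
Together with (1) and $1+r=2\theta$, this yields
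$$\big((x-r)Z\big)'=-2\eta Z(x-\theta)-\big[xZ+(r-x)W\big]. \tag{4}$$

We bound the bracket at a fixed date $t$, for a fixed path. It equals
$$(r-x)h(0)x+\int_0^\infty F(a)g_t(a)\,da,\qquad F=xh+(r-x)h'.$$
The function $F$ is nondecreasing, since $F'=x(h'-h'')+rh''\ge0$.

Let $s=-\ln x$ and $g^*(a)=xe^a\mathbf 1\{a\le s\}$. This is the waiting-time density after a crackdown of length $s$ in a full city. By (2), $g_t$ and $g^*$ have the same mass, and $g_t-g^*$ is nonpositive on $[0,s]$ and nonnegative beyond $s$. Hence
$$\int F\,(g_t-g^*)=\int\big(F-F(s)\big)(g_t-g^*)\ge0 .$$
With $g^*$ in place of $g_t$, the quantity $Z$ becomes $e^{-s}\int_0^s(z+z')e^a\,da=z(s)$. Integrating by parts, $W$ becomes $h(s)-z(s)=z'(s)$. Differentiating (3), we conclude that
$$xZ+(r-x)W\ \ge\ e^{-s}z(s)-(e^{-s}-r)z'(s)=-\varphi(x).$$

Insert this in (4), integrate, and use $Z(0)=0$:
$$\int_0^T\mathbb E\,\varphi(x)\,dt\ \ge\ \mathbb E\big[(x(T)-r)Z(T)\big]+2\,\mathbb E\int_0^T\eta Z(x-\theta)\,dt .$$
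Both terms are nonnegative by Lemma B.1 with $K=\infty$. ∎

For $n\ge1$, put $L_n=(1-r^n)/(n\tau)$, so that $L_1=L$, and define
$$z_n(s)=\frac{\int_0^s(e^{-nv}-L_n)\,dv}{e^{-s}-r},\qquad h_n=z_n+z_n'.$$
The numerator vanishes at $s=\tau$, the only zero of the denominator, and that zero is simple. Thus $z_n$ is smooth, $z_n(0)=0$, and (3) holds with $\varphi(x)=x^n-L_n$.

**Lemma B.3.** *We have $h_1(0)>0$ and $0<h_1''<h_1'$.*

*Proof.* First, $h_1(0)=(1-L)/(1-r)>0$. Using $L\tau=1-r$,
$$z_1(s)=\frac Lr\,\psi(s-\tau)-1,\qquad \psi(v)=\frac v{1-e^{-v}} .$$
It suffices to show that $\chi=\psi+\psi'$ satisfies $0<\chi''<\chi'$ on $\mathbb R$.

Direct differentiation gives $\chi''(0)=1/6$ and, for $v\neq0$,
$$\chi''(v)=\frac{e^vf(v)}{(e^v-1)^4},\qquad f(v)=e^{2v}+4e^v-5-v(4e^v+2).$$
Here $f(0)=0$, and $f'(v)=4e^v(\sinh v-v)$ has the sign of $v$. Hence $\chi''>0$.

Next,
$$\psi(v)=\int_0^1\frac{p_q(v)}q\,dq,\qquad p_q(v)=\frac q{q+(1-q)e^{-v}},$$
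where the integrand extends smoothly to $q\in[0,1]$. Each $p=p_q$ satisfies $p'=p(1-p)$. Therefore
$$(p+p')'=2p(1-p)^2,\qquad (p+p')''=2p(1-p)^2(1-3p),$$
and $\chi'-\chi''=\int_0^1 6p_q^2(1-p_q)^2\,dq/q>0$. ∎

**Proof of Proposition 2, first part.** There is nothing to prove if $d_{jk}\le1$. Otherwise $z_1$ is admissible, and Lemma B.2 with $\varphi(x)=x-L$ gives $O(T)\ge L$. ∎

**Proof of Proposition 3.** By Lemma A.1(a), we may take $(j,k)=(1,N)$. For large $s$, write $\omega=e^{-s}$ and $z_n=A(\omega)+sB(\omega)$, where $A$ is analytic at $0$ and $B(\omega)=L_n/(r-\omega)$. Then
$$h_n=(A-\omega A')+B+s\,(B-\omega B').$$
Neither $A-\omega A'$ nor $B-\omega B'$ has a linear term in $\omega$. Differentiating the series in $s$ gives
$$h_n'(s)\to L_n/r,\qquad e^sh_n''(s)\to L_n/r^2\qquad(s\to\infty).$$
By Lemma B.3, the ratios $h_n''/h_1''$ and $(h_n'-h_n'')/(h_1'-h_1'')$ are continuous on $[0,\infty)$. They have finite limits, so they are bounded. Since also $h_1(0)>0$, both functions $z_1\pm\varepsilon_nz_n$ are admissible for some $\varepsilon_n>0$.

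Lemma B.2 with $\varphi(x)=x-L\pm\varepsilon_n(x^n-L_n)$ gives the inequality, with $C_n=1/\varepsilon_n$. The $L_n$ are the moments of the stated density, and convergence of moments on $[0,1]$ implies weak convergence. ∎

### C. Approaching the floor

**Proof of Proposition 2, second part.** Fix $\ell>0$ with $e^{-\ell}>r$, and fix $\mu>0$. Let $K$ be large and $w=K^{-1/2}$. The policy consists of cycles starting at $0=S_0<S_1<\cdots$. Cycle $n$ is a crackdown of length $D_n$ with $\eta=0$, followed by a lull of length $w$ with $\eta=K$. The $D_n$ are independent, with density proportional to $e^{\mu s}$ on $[0,\ell]$.

*Step 1: vacancy during a lull.* In a lull, $y'\le1-Ky$. Hence $y(S_n)\le\delta:=e^{-Kw}+1/K$ for all $n$. At time $v$ into any lull,
$$y\le(1-e^{-\ell}+\delta)\,e^{-Kv}+1/K. \tag{5}$$

*Step 2: beliefs.* Let all OCGs keep to their areas, and let OCG $i$ depart at $t$. We condition on its history, and also on the index $n$ of the current cycle and on $D_0,\dots,D_{n-1}$. By the tower property and Lemma A.1(c), it suffices to show that the conditional expectation of $y(t)$ is at most $1-\theta$.

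If $t-S_n<w$, then $y(t)\le\delta+w$, which is below $1-\theta$ for large $K$.

Otherwise, let $v=t-S_n-D_n\in[0,w]$ be the unknown time since the lull began. The likelihood of $i$'s history depends on $v$ in only two ways. All its departures since $S_n$ must fall in $[t-v,t]$, and in that interval it faced hazard $K$ while in its turf. The conditional density of $v$ on $[0,w]$ is therefore proportional to
$$\mathbf 1\{v\ge v_0\}\;e^{-\mu v}\exp\Big(-K\int_{t-v}^t(1-X_i(s))\,ds\Big),$$
where $v_0$ is the larger of $t-S_n-\ell$ and the time since $i$'s first departure after $S_n$.

The ratio of this expression to $e^{-(K+\mu)v}$ is nondecreasing in $v$. Since $e^{-Kv}$ is decreasing, its conditional expectation is at most
$$\frac{\int_0^we^{-(2K+\mu)v}\,dv}{\int_0^we^{-(K+\mu)v}\,dv},$$
which tends to $1/2$ as $K\to\infty$. By (5), the conditional expectation of $y(t)$ is at most $(1-e^{-\ell})/2+o(1)$, uniformly over histories. For large $K$ this is below $(1-r)/2=1-\theta$.

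*Step 3: occupation.* The integral of $x$ over cycle $n$ is at most $1-e^{-D_n}+w$. By the strong law of large numbers and Fatou's lemma,
$$O\le\frac{1-\mathbb E\,e^{-D_0}+w}{\mathbb E\,D_0+w}.$$
Letting $K\to\infty$ and then $\mu\to\infty$, the bound tends to $(1-e^{-\ell})/\ell$. If $\overline\eta>1$, let $\ell\uparrow\tau$ to obtain $L$. If $\overline\eta\le1$, then $r\le0$, and we may let $\ell\to\infty$ to obtain $0$. ∎

### D. Bounded activity and forgetful OCGs

Both constructions use a two-state Markov policy that starts in a lull. Lulls have $\eta=K$ and end at rate $\beta>0$. Crackdowns have $\eta=0$ and end at rate $\alpha>0$. Since $x'\le\eta-x$, we have $O\le K\alpha/(\alpha+\beta)$. It thus suffices to find one $\beta$ for which Lemma A.1(c) applies for every $\alpha$.

**Proof of Proposition 4.** Let $\overline\eta<K/(1+K)$, which is equivalent to $\theta<K/(1+2K)$. Given the history of OCG $i$, let $n_0$ and $n_1$ be the unnormalized posterior weights of a crackdown and of a lull. Let $n_0^+$ and $n_1^+$ be the parts of these weights in which a given rival is in the city. With $\lambda=K(1-X_i)$, between the movements of $i$ we have
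$$n_0'=\beta n_1-\alpha n_0,\qquad n_1'=\alpha n_0-(\beta+\lambda)n_1,$$
$$(n_1^+)'=\alpha n_0^++K(n_1-n_1^+)-(1+\beta+\lambda)n_1^+ .$$
Put $R=\alpha n_0/n_1$ and $q=n_1^+/n_1$, so that $R(0)=0$ and $q(0)=1$. A return changes neither. A departure resets $R$ to $0$ and leaves $q$ unchanged. Between movements,
$$R'=\alpha\beta-\alpha R-R(R-\beta-\lambda),$$
which is negative at $R=K+\beta$. Hence $R\le K+\beta$ always, and
$$q'\ge K(1-q)-q-Rq\ge K-(1+2K+\beta)q .$$
So $q\ge K/(1+2K+\beta)$, which exceeds $\theta$ for small $\beta$. A departure reveals a lull, so $q$ is the departing OCG's expectation of $x$. This proves the first part.

For the second part, apply Lemma B.1 with $(j,k)=(1,N)$ and $h=1$, so that $Z=1-x$. By Jensen's inequality,
$$\big(1-\mathbb E\,x(t)\big)\big(\mathbb E\,x(t)-r-\theta/K\big)\ge0 .$$
The first factor is positive for $t>0$. Finally, $r+\theta/K>0$ is equivalent to $\overline\eta>K/(1+K)$. ∎

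**Proof of Proposition 5.** Let $M_n(t)=\mathbb E[y(t)^n\mathbf 1\{\eta(t)=K\}]$. Given the path, an OCG departs with intensity $\eta y$. A forgetful OCG departing at $t$ therefore expects $y(t)$ to be $Q=M_2/M_1$.

We have $\alpha(1-M_0)\le\beta M_0$, because the policy starts in a lull. By (1), $(1-e^{-t})/(1+K)\le y\le1-e^{-t}$. Hence
$$\alpha\,\mathbb E[y^2\mathbf 1\{\eta=0\}]\le\beta M_0(1-e^{-t})\le\beta(1+K)M_1 .$$
During a lull $y'=1-(1+K)y$, so
$$M_1'\ge M_0-(1+K+\beta)M_1,\qquad M_2'\le\big(2+\beta(1+K)\big)M_1-(2+2K+\beta)M_2 .$$
Using $M_1^2\le M_0M_2$, we obtain
$$Q'\le2+\beta(1+K)-(1+K)Q-\frac{M_0M_2}{M_1^2}\le1+\beta(1+K)-(1+K)Q .$$
Since $Q(0^+)=0$, it follows that $Q\le\beta+1/(1+K)$. As $K>\overline\eta$, this is at most $1/(1+\overline\eta)=1-\theta$ for small $\beta$. ∎
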